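# How Much Must a Sketch Learn? A $k^2/\epsilon$-Bit Threshold for Streaming Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven algorithms for low rank approximation save space by learning from past matrices, and a single training matrix is sometimes enough. We determine how much information they must retain from training. We consider $(1+\epsilon)$-approximate rank-$k$ approximation of a worst-case $n\times d$ matrix streamed by rows, for small $\epsilon$ and $d\ge k/\epsilon$, with free access to data-independent randomness.

A model of $O(k^2/\epsilon)$ bits, computed in closed form from one matrix, defines a sketch with exactly $k$ rows that is accurate on that matrix and on matrices suitably aligned with it. If the model is smaller by a constant factor, then every one-pass algorithm needs $\Omega(kd/\epsilon)$ bits of space, even when it was trained on its own input. Up to word size, this is the space needed with no training at all.

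For every constant number of passes, algorithms with such small models need $\Omega(kd+k^2/\epsilon^2)$ bits. An untrained three-pass algorithm matches this bound up to word size. The lower bounds apply to arbitrary algorithms, linear or not, and degrade only polynomially with the number of passes.

## 1 Introduction

In low rank approximation (LRA), we are given $A\in\mathbb R^{n\times d}$ and seek a $k$-dimensional subspace whose squared distance to the rows of $A$ is within a factor $1+\epsilon$ of optimal. The answer takes $kd$ numbers to write down. The standard one-pass algorithms store about $kd/\epsilon$ numbers, in the form of a random sketch $SA$ with about $k/\epsilon$ rows [26, 7] or a deterministic summary of the same size [11]. Without prior knowledge of $A$, the extra factor $1/\epsilon$ is unavoidable in one pass [29].

**Data-driven LRA.** Indyk, Vakilian and Yuan [13] proposed to reduce this overhead by training $S$ on past inputs. Indyk, Wagner and Woodruff [14] then found that very little training data is needed, and one of their algorithms builds $S$ from a single matrix. They also isolated a minimal requirement for such methods, called *consistency*: a sketch trained on $A$ should be accurate on $A$.

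**What is not known.** The sketches of [14] use few samples, but they still have at least $n$ trained parameters. This leaves two questions. First, how large must the trained model be before it saves any space? Second, could an untrained algorithm obtain the same saving by reading its input a few more times? The second question matters because the test-time algorithm of [13, 14] already makes two passes. Answering either question requires lower bounds against all algorithms.

### 1.1 Our Results

We answer both questions for consistent algorithms. Table 1 summarizes the bounds.

| Model size in bits | Passes | Space lower bound (bits) | Space upper bound (words) |
|---|---|---|---|
| $Ck^2/\epsilon$ | 1 | – | $O(kd)$, Theorem 2.1 |
| at most $ck^2/\epsilon$ | 1 | $\Omega(kd/\epsilon)$ | $O(kd/\epsilon)$ [11] |
| at most $ck^2/\epsilon$ | 2 | $\Omega(kd+k^2/\epsilon^2)$ | $O(kd)+\mathrm{poly}(k/\epsilon)$ [4] |
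| at most $ck^2/\epsilon$ | any constant $\ge3$ | $\Omega(kd+k^2/\epsilon^2)$ | $O(kd+k^2/\epsilon^2)$, Theorem 2.4 |

Table 1: Worst-case space for row streams, with $d\ge k/\epsilon$ and $\epsilon\le c$. The constant $c$ depends only on the number of passes. All lower bounds come from Theorem 2.2.

**A one-shot sketch with $k$ rows:** Our model is a $k\times O(k/\epsilon)$ matrix of signs, whose size does not depend on $n$ or $d$. It shrinks the sketch to $k$ rows, the fewest possible. The guarantee extends to unseen matrices whose leading left singular space is suitably aligned with that of the training matrix.

**Smaller models do not help:** Below $ck^2/\epsilon$ bits, no choice of architecture, training method or decoder improves the one-pass bound, apart from word size. Thus a constant-factor change in model size moves the space from order $kd/\epsilon$ to order $kd$.

**A few more passes do not replace training:** For $p\le c\epsilon^{-1/6}$, every untrained $p$-pass algorithm needs $\Omega(k^2/(\epsilon^2p^{11}))$ bits. When $d=\Theta(k/\epsilon)$, it therefore needs $\epsilon^{-\Omega(1)}$ passes to approach the space that a trained algorithm attains in one. When $d\ge k/\epsilon^2$, in contrast, three passes suffice. The same proof shows that approximating the top eigenvector to Rayleigh quotient accuracy $\delta$ takes $\Omega(1/\sqrt\delta)$ passes in $o(d^2)$ space, for fixed $\delta$ (Corollary 2.3).

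**Limitations.** Our upper bounds count real numbers and our lower bounds count bits, so they match only up to word size. We do not charge for data-independent randomness. The two-pass case remains open within a factor $\mathrm{poly}(k/\epsilon)$ in the additive term, and we have not optimized the powers of $p$. The lower bounds concern worst-case matrices in a worst-case row order. Small models may still help on particular datasets.

### 1.2 Preliminaries

**Low rank approximation.** We write $A_k$ for a best rank-$k$ approximation of $A$, and $U_k$ for its left singular vectors. A *frame* is a matrix with orthonormal columns. All projections are orthogonal. An algorithm outputs a frame $V\in\mathbb R^{d\times k}$, whose *excess* is
$$\|A-AVV^\top\|_F^2-\|A-A_k\|_F^2.$$
It *succeeds* if the excess is at most $\epsilon\|A-A_k\|_F^2$. Throughout, $0<\epsilon\le1$. In formal statements, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

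**Sketches.** The SCW algorithm used in [13, 14] returns the best rank-$k$ approximation of $A$ with rows in the row space of $SA$. If $S$ has $k$ rows, this is simply the projection of $A$ onto that space, so one pass determines $V$.

**Streaming with a trained model.** An algorithm makes $p$ passes over the rows of $A$ in a fixed order. It may freely read a random tape that is independent of the data, and a $b$-bit *model*.

In the lower bounds, the model is an arbitrary function of the tape and of $A$ itself. This covers every consistent training procedure with a $b$-bit output. The algorithm keeps $s$ bits between rows, and its updates are arbitrary measurable functions. The output is a function of the final state, the model and the tape.

In the upper bounds, the tape holds independent Gaussians and arithmetic is exact.

### 1.3 Related Work

Learned sketches were introduced in [13] and developed in [14, 19]. Their sample complexity is studied in [3, 25], where the bounds grow with the $n$ or more trainable parameters. Aamand et al. [1] study Frequent Directions with predictions. These works analyze particular families of algorithms.

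Without a model, the one-pass $\Omega(kd/\epsilon)$ bound is due to Woodruff [29], following Clarkson and Woodruff [7]. The latter paper also has a multi-pass lower bound of the order of the output size. For $d\ge k/\epsilon$, we know of no earlier multi-pass bound beyond that order. Quadratic space bounds for related problems appear in [9, 24]. Lower bounds on adaptivity are known for matrix-vector queries [27, 2, 30] and for linear measurements [15], but those models restrict how the input is accessed.

The multi-pass algorithms of [7, 4] confine the dependence on $\epsilon$ to an additive $\mathrm{poly}(k/\epsilon)$ term. Theorem 2.4 is a result of the same type, which we prove in order to match our lower bound. The idea of specifying $k$ sketch rows as combinations of oblivious rows is implicit in Boutsidis, Woodruff and Zhong [4], with $\mathrm{poly}(k/\epsilon)$ words of coefficients. Theorem 2.1 combines it with one-bit Gaussian measurements [6, 23].

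Our main technical contribution is the lower bound. It is a geometric form of pointer chasing [22, 12], and its rectangle argument is in the spirit of asymmetric communication complexity [21]. Our model is trusted advice, in contrast to the annotations of [5], which must be verified.

## 2 Algorithms and Lower Bounds

### 2.1 One-Shot Sign Sketch

Training records only the signs of a random projection of the leading singular vectors.

---

**Algorithm 1:** One-shot sign sketch

**Tape:** a standard Gaussian matrix $G\in\mathbb R^{r\times n}$.

1. **Train.** Let $Q\in\mathbb R^{n\times k}$ contain the top $k$ left singular vectors of the training matrix. Store $W=\mathrm{sign}(GQ)^\top\in\{\pm1\}^{k\times r}$.
2. **Test.** With $S=WG$, accumulate $SA$ in one pass. Return a $d\times k$ frame whose span contains the rows of $SA$.

---

Columns of $S$ are generated when needed, so testing uses $O(kd)$ words.

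**Theorem 2.1.** *Let $0<\gamma\le1$ and $r=\lceil Ck/(\gamma^2\epsilon)\rceil$. Fix a training matrix and a test matrix $A$ with $\sigma_{\min}(Q^\top U_k)\ge\gamma$. With probability at least $0.9$, the excess of Algorithm 1 is at most*
$$\epsilon\|A-A_k\|_F^2+\frac8{\gamma^2}\|Q^\top(A-A_k)\|_F^2.$$
*In particular, when trained on $A$, it succeeds with this probability using a model of $O(k^2/\epsilon)$ bits.*

The hypothesis can be expressed through the surrogate loss of [14]. Let $U$ contain all left singular vectors of $A$, and suppose that $\ell=\|U_k^\top QQ^\top U-[I_k\ 0]\|_F^2\le1/4$. Then we may take $\gamma^2=1/2$, and $\|Q^\top(A-A_k)\|_F^2\le2\ell\|A-A_k\|_F^2$. The approximation factor on the unseen matrix $A$ is therefore at most $1+\epsilon+32\ell$.

### 2.2 Lower Bound for Small Models

Our main theorem shows that the model size in Theorem 2.1 is optimal.

**Theorem 2.2.** *Let $k,p\ge1$, $\epsilon\le c/p^6$ and $d\ge k/\epsilon$. There is a distribution on matrices with at most $k/\epsilon$ rows, $d$ columns and $O(\log d)$-bit integer entries, such that the following holds. Every $p$-pass algorithm with*
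$$b\le\frac{ck^2}{\epsilon p^5}\qquad\text{and}\qquad s\le c\Big(kd+\frac{k^2}{\epsilon^2p^{11}}\Big)$$
*succeeds with probability at most $0.1$. For $p=1$, the same conclusion holds whenever $b\le ck^2/\epsilon$ and $s\le ckd/\epsilon$.*

Since the hard matrices have at most $k/\epsilon$ rows, the theorem covers every model with at most $ck/p^5$ bits per input row. For constant $p$, this includes sketches with $O(1)$ learned entries per column, as in [13, 14, 19], once $k$ is much larger than the number of bits in an entry and its position.

The proof also gives a bound for principal component analysis.

**Corollary 2.3.** *Let $\delta\le1/(128(p+1)^2)$ and $d\ge Cp^4$. Suppose an untrained $p$-pass algorithm outputs, for every $A$ with $d$ columns and with probability greater than $0.1$, a unit vector $v$ satisfying $\|Av\|^2\ge(1-\delta)\|A\|_2^2$. Then it uses $\Omega(d^2/p^7)$ bits.*

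The Lanczos method achieves this accuracy in $O(\delta^{-1/2}\log d)$ passes, storing one vector per pass [17]. Its square-root dependence on $\delta$ is thus optimal among all subquadratic-space streaming algorithms.

### 2.3 Three Passes Without Training

The next algorithm spends two passes finding a $k$-row sketch and a third pass applying it. Set $r=\lceil Ck/\epsilon\rceil$. A *normalized Gaussian* matrix with $r$ columns has independent $N(0,1/r)$ entries.

---

**Algorithm 2:** Three-pass low rank approximation

1. Let $G\in\mathbb R^{d\times r}$ be normalized Gaussian. Accumulate $(AG)^\top(AG)$, and let $\tau$ be one third of its $k$th largest eigenvalue. Collect in $Z$ the $q$ eigenvectors with eigenvalue above $\tau$, scaled so that $\hat U=AGZ$ is a frame.
2. Let $G'$ be normalized Gaussian with $\lceil Cr^2/q\rceil$ columns. Accumulate $\hat U^\top AG'$. Let $W$ contain its top $\min(k,q)$ left singular vectors.
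3. Accumulate $W^\top\hat U^\top A$. Return a $d\times k$ frame whose span contains its rows.

---

If $q=0$, the algorithm stops and returns any frame. The matrix $\hat U$ is never stored, since each of its rows can be computed from the corresponding row of $A$.

**Theorem 2.4.** *Algorithm 2 uses $O(kd+k^2/\epsilon^2)$ words. For every $A$, with probability at least $0.9$, its excess is $O(\epsilon)\|A-A_k\|_F^2$.*

### 2.4 Overview of Analysis

Full proofs are in the appendices.

**Sign sketch: Theorem 2.1.** After an invertible row operation, $S$ equals $Q^\top$ plus Gaussian noise of variance $O(1/r)$ per entry. The noise can be much larger than $Q$ in norm. However, it affects the error only through its action on $U_k$ and on $A-A_k$, and both effects are small.

**Lower bound: Theorem 2.2.** We draw a random frame $X_1$ and transport it through $p$ random isometries, setting $X_{j+1}=O_jX_j$. The input is built so that its top singular space is spanned by the stacked frames. The isometries arrive in reverse order, which suggests that each pass can advance only one step along the chain.

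To prove this, we say that a frame is hidden if the algorithm cannot name a low-dimensional subspace containing much of its mass. Independent samples of a hidden frame are nearly orthogonal to one another. A random isometry therefore acts on them almost independently, and a short message cannot predict the images of all of them. This shows that the next frame is also hidden.

The failure probability is exponentially small in $k^2/\epsilon$ for constant $p$. We can thus take a union bound over all small models.

**Three passes: Theorem 2.4.** The first pass finds $q$ candidate directions. If there are many candidates, the $k$th singular value is small, so choosing among them requires less relative accuracy. The two effects cancel in the space bound.

## A Proof of Theorem 2.1

Write $E=A-A_k$. The rows $g_1,\dots,g_r$ of $GQ$ are independent standard Gaussian vectors in $\mathbb R^k$. Let
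$$H=WGQ=\sum_i\mathrm{sign}(g_i)g_i^\top.$$
Then $\mathbb EH=\sqrt{2/\pi}\,rI$ and $\mathbb EWW^\top=rI$.

For fixed unit vectors $x,y$, each term of $x^\top Hy$ is a product of two variables with bounded subgaussian norm. The same holds for $x^\top WW^\top y$. By Bernstein's inequality [28, Section 2.8], each sum deviates from its mean by more than $r/8$ with probability at most $2e^{-cr}$. A union bound over two $1/4$-nets of size $9^k$ bounds both deviations by $r/4$ in operator norm. Hence, with probability at least $0.99$,
$$\sigma_{\min}(H)\ge r/2\qquad\text{and}\qquad\|W\|_2\le2\sqrt r.$$
Condition on such a value of $GQ$.

The matrix $\tilde S=H^{-1}S$ has the same row space as $S$, and
$$\tilde S=Q^\top+N,\qquad N=H^{-1}WG(I-QQ^\top).$$
Since $G(I-QQ^\top)$ is independent of $GQ$, the matrix $N$ is distributed as $\Gamma G_0(I-QQ^\top)$. Here $G_0$ is a standard Gaussian $k\times n$ matrix, and $\Gamma$ is a fixed $k\times k$ matrix of norm at most $4/\sqrt r$.

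The matrix $(I-QQ^\top)U_k$ has rank at most $k$ and norm at most one. It follows that
$$\mathbb E\|NU_k\|_2\le8\sqrt{k/r},\qquad \mathbb E\|NE\|_F^2\le\frac{16k}r\|E\|_F^2.$$
By Markov's inequality and the choice of $r$, with probability at least $0.98$,
$$\|NU_k\|_2\le\gamma/2,\qquad\|NE\|_F^2\le\frac{\gamma^2\epsilon}8\|E\|_F^2.$$
In particular, $\sigma_{\min}(\tilde SU_k)\ge\gamma/2$.

We finish with the usual deterministic argument [10]. The matrix
$$U_k(\tilde SU_k)^{-1}\tilde SA=A_k+U_k(\tilde SU_k)^{-1}\tilde SE$$
has its rows in the row space of $SA$. Since $U_k^\top E=0$, the excess is at most
$$\|(\tilde SU_k)^{-1}\tilde SE\|_F^2\le\frac8{\gamma^2}\big(\|Q^\top E\|_F^2+\|NE\|_F^2\big).$$
This is at most the claimed bound. When the training matrix is $A$, we have $Q=U_k$, so $\gamma=1$ is allowed and $Q^\top E=0$. $\square$

## B Proof of Theorem 2.2 and Corollary 2.3

### B.1 Preliminaries

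We use concentration on the rotation group [20, Theorem 5.17]. If $R$ is uniform in $SO(N)$ and $f$ is $1$-Lipschitz in Frobenius norm, then
$$\Pr[f(R)\ge\mathbb Ef(R)+u]\le e^{-(N-2)u^2/24}.$$

**Lemma B.1.** *Let $0<\eta\le1$ and $k\le m\le\eta^2N/4$. Let $F$ be a uniform frame with at most $k$ columns in a fixed $N$-dimensional subspace. For every fixed projection $\Pi$ of rank at most $m$,*
$$\Pr\big[\|\Pi F\|_F>\eta\sqrt k\big]\le e^{-\eta^2kN/200}.$$

*Proof.* The frame is distributed as the first columns of a uniform rotation of the subspace. The function $\|\Pi F\|_F$ is $1$-Lipschitz, and its mean is at most $\sqrt{km/N}\le\eta\sqrt k/2$. Take $u=\eta\sqrt k/2$ and use $N\ge4$. $\square$

Until Section B.5, fix $L=p+1$ and an integer $D$ with
$$D\ge32L^2k,\qquad d\ge2LD.\tag{1}$$
Set
$$\eta=\frac1{2L},\qquad t=\Big\lfloor\frac{\eta^2D}{8k}\Big\rfloor,\qquad m=tk,\qquad\rho(x)=e^{-\eta^2kx/400}.$$
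By (1), we have $t\ge1$, and hence $t\ge\eta^2D/(16k)$.

### B.2 The Hard Matrix

Let $D_0=k$, $D_1=\dots=D_p=D$, and $D_L=d-pD\ge d/2$. For $0\le i\le p$, draw independent uniform frames $O_i\in\mathbb R^{D_{i+1}\times D_i}$. Define
$$X_j=O_{j-1}\cdots O_0\in\mathbb R^{D_j\times k},\qquad1\le j\le L.$$

Split $v\in\mathbb R^d$ into blocks $v_j\in\mathbb R^{D_j}$ for $1\le j\le L$. We specify the rows of $A$ as linear functions of $v$, and divide them among $p+1$ players.

- Player $0$ has the $k$ rows $\sqrt2\,O_0^\top v_1$.
- For $1\le i\le p$, player $i$ has the $D$ rows $v_i+O_i^\top v_{i+1}$.
- Player $p$ also has the $D$ rows $\sqrt2\,O_p^\top v_L$.

The rows of player $i$ depend only on $O_i$. They are streamed in the player order $p,p-1,\dots,0$. There are $k+LD$ rows, and $\|A\|_F^2=2k+2LD\le4LD$.

**Lemma B.2.** *The top $k$ eigenvalues of $A^\top A$ equal $4$. Suppose that a frame $V$, with blocks $V_1,\dots,V_L$, has excess at most $k/(16L^2)$. Then the projection $\Pi$ onto the column space of $V_L$ satisfies $\|\Pi X_L\|_F>\sqrt k/2$.*

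*Proof.* The matrices $O_1,\dots,O_{p-1}$ are square. The parallelogram law therefore gives
$$4\|v\|^2-\|Av\|^2=2\|(I-X_1X_1^\top)v_1\|^2+\sum_{i=1}^p\|v_i-O_i^\top v_{i+1}\|^2+4\|(I-O_pO_p^\top)v_L\|^2.$$
The right side is nonnegative. It vanishes on the columns of the frame $\bar X$ obtained by stacking $X_1,\dots,X_L$ and dividing by $\sqrt L$. This proves the first claim.

The excess of $V$ thus equals $4k-\|AV\|_F^2$. We also have
$$\|O_iv_i-v_{i+1}\|^2=\|v_i-O_i^\top v_{i+1}\|^2+\|(I-O_iO_i^\top)v_{i+1}\|^2.$$
Consequently,
$$\|(I-X_1X_1^\top)V_1\|_F^2+\sum_{i=1}^p\|O_iV_i-V_{i+1}\|_F^2\le\frac k{16L^2}.$$
Put $M=\sqrt L\,X_1^\top V_1$. Apply the triangle inequality along the chain, and then Cauchy–Schwarz to these $L$ terms. For every $j$, we obtain
$$\|\sqrt L\,V_j-X_jM\|_F\le\sqrt k/4.$$
Stacking the blocks gives $\|V-\bar XM\|_F\le\sqrt k/4$.

The Euclidean distance between the vectors of singular values of two matrices is at most their Frobenius distance [18]. Since $V$ and $\bar X$ are frames, there is an orthogonal matrix $R$ with $\|M-R\|_F\le\sqrt k/4$. Thus $\|\sqrt L\,V_L-X_LR\|_F\le\sqrt k/2$, which implies $\|(I-\Pi)X_L\|_F\le\sqrt k/2$. Hence $\|\Pi X_L\|_F^2\ge3k/4$. $\square$

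### B.3 One Step of the Chain

The next lemma is the core of the argument. It allows the guess for $OX$ to depend arbitrarily on $X$.

**Lemma B.3.** *Let $Y\sim\mu$ determine a frame $X(Y)\in\mathbb R^{D\times k}$ and a projection $\Pi(Y)$ of rank at most $m$ in $\mathbb R^{D'}$, where $D'\ge D$. Suppose that every fixed projection $P$ of rank at most $m$ satisfies*
$$\Pr_Y\big[\|PX(Y)\|_F>\theta\sqrt k\big]\le q.$$
*For a frame $O\in\mathbb R^{D'\times D}$, define*
$$\beta(O)=\Pr_Y\big[\|\Pi(Y)OX(Y)\|_F>(\theta+\eta)\sqrt k\big].$$
*Then, for uniform $O$, we have $\mathbb E\,(\beta(O)-q)_+^t\le\rho(D')^t$.*

*Proof.* Draw $Y_1,\dots,Y_t$ from $\mu$, independently of each other and of $O$. Let $P_i$ project onto the span of the columns of $X(Y_1),\dots,X(Y_{i-1})$. Its rank is at most $m$.

Call $i$ *fresh* if $\|P_iX(Y_i)\|_F\le\theta\sqrt k$. Call it *predicted* if $Y_i$ satisfies the event defining $\beta(O)$. Let $\mathcal E$ be the event that every index is fresh and predicted. We estimate its probability in two ways.

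First fix $O$. Given $Y_1,\dots,Y_{i-1}$, index $i$ is fresh and predicted with probability at least $(\beta(O)-q)_+$. Therefore
$$\Pr[\mathcal E]\ge\mathbb E\,(\beta(O)-q)_+^t.$$

Next fix $Y_1,\dots,Y_t$ such that all indices are fresh. Condition on $OP_i$, which determines whether the earlier indices are predicted. Freshness gives
$$\|\Pi(Y_i)OP_iX(Y_i)\|_F\le\theta\sqrt k.$$
So index $i$ can be predicted only if
$$\|\Pi(Y_i)O(I-P_i)X(Y_i)\|_F>\eta\sqrt k.\tag{2}$$
Write $(I-P_i)X(Y_i)=FR$, where $F$ is a frame in the range of $I-P_i$ with at most $k$ columns, and $\|R\|_2\le1$. Conditionally, $OF$ is a uniform frame in the orthogonal complement of the range of $OP_i$. That complement has dimension $N\ge D'-m\ge D'/2$, so $m\le\eta^2N/4$.

By Lemma B.1, the conditional probability of (2) is at most $\rho(D')$. Multiplying over $i$ gives $\Pr[\mathcal E]\le\rho(D')^t$. $\square$

### B.4 Each Pass Advances One Step

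Fix the tape and the model string, so that the algorithm is deterministic. A player's *message* in a pass is the memory state after its rows have been read.

For $1\le j\le L$, let $Z_j$ consist of

- all the frames $O_i$ with $i\ne j-1$, and
- the messages of player $j-1$ in passes $1,\dots,j-1$.

For $j\le p$, this information determines the execution up to the moment when player $j-1$ starts in pass $j$. For $j=L$, it determines the output. Define
$$q_j=\sup_{\Pi}\ \Pr\big[\|\Pi(Z_j)X_j\|_F>j\eta\sqrt k\big],$$
where the supremum is over measurable maps to projections of rank at most $m$.

**Lemma B.4.** *We have $q_1\le\rho(D)$. For $1\le j\le p$,*
$$q_{j+1}\le q_j+2^{2ps/t}\rho(D_{j+1}).$$

*Proof.* The frame $X_1=O_0$ is independent of $Z_1$, so the first claim follows from Lemma B.1.

For the second, fix a map $\Pi$ as in the definition of $q_{j+1}$, and condition on $O_{j+1},\dots,O_p$. Alice holds $O=O_j$ and simulates players $p,\dots,j$. Bob holds $Y=(O_0,\dots,O_{j-1})$ and simulates the rest. Their inputs are independent, and $Y$ determines $X_j$.

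Let $\tau$ be their transcript up to and including Alice's message in pass $j$. It takes at most $2^{2ps}$ values. Each value corresponds to a rectangle
$$\{O\in\mathcal F_\tau\}\times\{Y\in\mathcal H_\tau\}.$$
Let $f_\tau$ and $h_\tau$ be the probabilities of its two sides, and discard rectangles of probability zero. Let $\mu_\tau$ be the law of $Y$ conditioned on $\mathcal H_\tau$. Put
$$q(\tau)=\sup_{\operatorname{rank}P\le m}\ \Pr_{Y\sim\mu_\tau}\big[\|PX_j\|_F>j\eta\sqrt k\big].$$

Both $\tau$ and the conditioned frames are functions of $Z_j$. Choosing a nearly maximizing $P$ for each of their values therefore shows that
$$\mathbb E\,q(\tau)\le q_j,\tag{3}$$
where the expectation includes the conditioned frames. The choice can be made measurably, because the strict inequality allows $P$ to range over a countable dense set.

For fixed $\tau$, the variable $Z_{j+1}$ is a function of $Y$ alone, and hence so is $\Pi(Z_{j+1})$. Apply Lemma B.3 to this function, with $\mu=\mu_\tau$, $\theta=j\eta$ and $D'=D_{j+1}$. Call the resulting function $\beta_\tau$. By Hölder's inequality,
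$$\int_{\mathcal F_\tau}\beta_\tau(O)\,dO\le f_\tau q(\tau)+f_\tau^{1-1/t}\rho(D_{j+1}).$$
Since $X_{j+1}=OX_j$, the conditional probability of the event defining $q_{j+1}$ is
$$\sum_\tau h_\tau\int_{\mathcal F_\tau}\beta_\tau(O)\,dO\le\sum_\tau f_\tau h_\tau q(\tau)+\rho(D_{j+1})\sum_\tau(f_\tau h_\tau)^{1-1/t}.$$
The numbers $f_\tau h_\tau$ sum to one. By concavity, the last sum is at most $2^{2ps/t}$. Averaging over the conditioned frames and using (3) proves the claim. $\square$

**Proposition B.5.** *There is an absolute constant $c_1>0$ with the following property. Assume (1). Suppose that $s\le c_1\max\{kd,D^2/p^5\}$, or that $p=1$ and $s\le c_1Dd$. Then a $p$-pass algorithm with a $b$-bit model attains excess at most $k/(16L^2)$ with probability at most*
$$2^bL\exp(-c_1kD/p^2).$$

*Proof.* First fix the tape and the model string. Since $L\eta=1/2$ and $k\le m$, Lemma B.2 bounds the probability by $q_L$. Lemma B.4 gives
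$$q_L\le\rho(D)+\sum_{j=1}^p2^{2ps/t}\rho(D_{j+1}).$$
Recall that $t\ge\eta^2D/(16k)$. The $j$th summand is therefore at most $e^{-\eta^2kD/800}$ whenever
$$s\le\frac{\eta^4DD_{j+1}}{25600\,p}.$$
Since $\eta\ge1/(4p)$, this holds for every $j$ if $s\le c_1D^2/p^5$. When $p=1$, the only summand has $D_2\ge d/2$, so $s\le c_1Dd$ suffices. In both cases, $q_L\le L\exp(-c_1kD/p^2)$.

Suppose instead that $s\le c_1kd$. There are at most $2^s$ possible outputs, and $X_L$ is uniform in dimension at least $d/2$. Apply Lemma B.2, and then Lemma B.1 with accuracy $1/2$ and rank $k$. The probability is at most $2^se^{-kd/1600}$, which satisfies the same bound.

Finally, take a union bound over the $2^b$ model strings and average over the tape. This step allows the model to depend arbitrarily on the input. $\square$

### B.5 Putting Everything Together

Round each entry of $A$ to a multiple of $d^{-10}$. Rounding acts on each row separately, so an algorithm for rounded inputs gives an algorithm for $A$ with the same $p$, $s$ and $b$.

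There are at most $d$ rows, $\|A\|_F\le2\sqrt d$, and $d\ge512$. For every projection $P$, rounding therefore changes $\|AP\|_F^2$ by at most $d^{-7}$. After scaling, the entries are integers with $O(\log d)$ bits.

*Proof of Theorem 2.2.* Take $D=\lfloor k/(128\epsilon L^3)\rfloor$. The assumptions $\epsilon\le c/p^6$ and $d\ge k/\epsilon$ imply (1). They also give $D=\Theta(k/(\epsilon p^3))$ and $k+LD\le k/\epsilon$.

Success on the rounded matrix gives excess on $A$ of at most
$$4\epsilon LD+3d^{-7}\le\frac k{16L^2}.$$
Moreover,
$$\frac{D^2}{p^5}=\Theta\Big(\frac{k^2}{\epsilon^2p^{11}}\Big),\qquad\frac{kD}{p^2}=\Theta\Big(\frac{k^2}{\epsilon p^5}\Big),$$
and $Dd=\Theta(kd/\epsilon)$ when $p=1$. For small enough $c$, Proposition B.5 applies. It bounds the success probability by $L\exp(-c_2k^2/(\epsilon p^5))$, where $c_2>0$ does not depend on $c$. Since $k^2/(\epsilon p^5)\ge p/c$, this is at most $0.1$. $\square$

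*Proof of Corollary 2.3.* Take $k=1$, $b=0$ and $D=\lfloor d/(2L)\rfloor$. The assumption $d\ge Cp^4$ implies (1), and it makes the probability in Proposition B.5 at most $0.1$. A valid output for the rounded matrix has excess on $A$ of at most $4\delta+2d^{-7}\le1/(16L^2)$. Hence $s>c_1D^2/p^5=\Omega(d^2/p^7)$. $\square$

## C Proof of Theorem 2.4

### C.1 Preliminaries

We use the following standard bound [8, 16]. Suppose that $\|B\|_2\le1$, $\|B\|_F^2\le\kappa$, $\kappa\ge1$ and $0<\delta\le1$. A normalized Gaussian matrix $G$ with at least $C_0\kappa/\delta^2$ columns, where $C_0$ is an absolute constant, satisfies
$$\|BGG^\top B^\top-BB^\top\|_2\le\delta\tag{4}$$
with probability at least $0.99$.

Since $q\le r$, the first two passes use $O(r^2)$ words. The third uses $O(r^2+kd)$. This proves the space bound.

If $A$ has rank less than $k$, then $\tau=0$. Almost surely, $\hat U$ then spans the columns of $A$ and the output is exact. Assume from now on that the rank is at least $k$, so that $q\ge k$ almost surely.

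Let $\lambda_i=\sigma_i^2$ be the eigenvalues of $K=AA^\top$, and let $u_i,v_i$ be the singular vectors of $A$. Put
$$T=\|A-A_k\|_F^2,\qquad\lambda=\max\{\lambda_k,\epsilon T/k\},\qquad\tilde K=AGG^\top A^\top.$$
Apply (4) to $(K+\lambda I)^{-1/2}A$, whose squared Frobenius norm is at most $k+T/\lambda\le2k/\epsilon$. With probability at least $0.99$,
$$0.9K-0.1\lambda I\preceq\tilde K\preceq1.1K+0.1\lambda I.\tag{5}$$
In particular, $\tau\le0.4\lambda$.

### C.2 The Candidate Subspace

Let $P^\perp=I-\hat U\hat U^\top$.

**Lemma C.1.** *With probability at least $0.98$,*
$$\|P^\perp A_k\|_F^2=O(\epsilon T)\qquad\text{and}\qquad\frac qr\min\{T,k\lambda_k\}=O(\epsilon T).$$

*Proof.* Let $h$ be the number of indices $i\le k$ with $\lambda_i\ge\lambda$. Then $\|A_k-A_h\|_F^2\le\epsilon T$. Write $V_h=(v_1,\dots,v_h)$.

The projection $P^\perp$ commutes with $\tilde K$, and $\|P^\perp\tilde K\|_2\le\tau$. On the event (5), for every $i\le h$,
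$$\|P^\perp AGG^\top v_i\|=\frac{\|P^\perp\tilde Ku_i\|}{\sigma_i}\le\frac\tau{\lambda_i}\|P^\perp Av_i\|\le0.4\|P^\perp Av_i\|.$$
Restricting (5) to the span of $u_1,\dots,u_h$ also gives $V_h^\top GG^\top V_h\succeq0.8I$. Now use the identity
$$P^\perp AGG^\top V_h=(P^\perp AV_h)(V_h^\top GG^\top V_h)+P^\perp(A-A_h)GG^\top V_h.$$
It yields
$$0.4\|P^\perp A_h\|_F\le\|(A-A_h)GG^\top V_h\|_F.$$
The matrices $(A-A_h)G$ and $G^\top V_h$ are independent. The square of the right side thus has expectation $h\|A-A_h\|_F^2/r\le2kT/r$. Markov's inequality gives the first claim, with additional failure probability $0.01$.

If $\lambda>\lambda_k$, the second claim follows from $q\le r$ and $k\lambda_k\le\epsilon T$. Otherwise, (5) gives $\tau\ge0.8\lambda_k/3$. It also shows that the $i$th eigenvalue of $\tilde K$ can exceed $\tau$ only if $\lambda_i>\lambda_k/7$. Thus $q\le k+7T/\lambda_k$, and $q\min\{T,k\lambda_k\}\le8kT$. Dividing by $r$ finishes the proof. $\square$

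### C.3 Putting Everything Together

Condition on a first pass satisfying Lemma C.1. Let $B=\hat U^\top A$, $H=BB^\top$ and $\tilde H=BG'G'^\top B^\top$. Apply (4) to an orthonormal basis of the row space of $B$, with $\delta=q/(2r)\le1/2$. With probability at least $0.99$,
$$(1-\delta)H\preceq\tilde H\preceq(1+\delta)H.$$

Let $W_*$ contain the top $k$ eigenvectors of $H$, and let $\Pi$ project onto the joint span of $W$ and $W_*$. Since $W$ contains the top $k$ eigenvectors of $\tilde H$,
$$\operatorname{tr}\tilde H(\Pi-WW^\top)\le\operatorname{tr}\tilde H(\Pi-W_*W_*^\top).$$
Both matrices in parentheses are projections, and $(1+\delta)/(1-\delta)\le1+4\delta$. Hence
$$\|W_*^\top B\|_F^2-\|W^\top B\|_F^2\le4\delta\operatorname{tr}H(\Pi-W_*W_*^\top).$$
The projection on the right has rank at most $k$ and is orthogonal to $W_*$. By eigenvalue interlacing, the trace is at most $\sum_{i=k+1}^{2k}\lambda_i\le\min\{T,k\lambda_k\}$. By Lemma C.1, the right side is $O(\epsilon T)$.

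The matrix $\hat UW_*W_*^\top B$ is the best rank-$k$ approximation of $A$ with columns in the span of $\hat U$. Comparing it with $\hat U\hat U^\top A_k$ gives
$$\|A\|_F^2-\|W_*^\top B\|_F^2\le T+\|P^\perp A_k\|_F^2=T+O(\epsilon T).$$
Finally, the output subspace contains the rows of $W^\top B$. Its error is therefore at most
$$\|A-\hat UWW^\top B\|_F^2=\|A\|_F^2-\|W^\top B\|_F^2\le T+O(\epsilon T).\qquad\square$$
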